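# Protecting a Plane in 3-D Against m Equal-Speed Evaders with 2m+1 Pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of pursuers protects a plane in 3-D against $m$ independently maneuvering evaders. All players have simple motion and the same maximum speed. Each pursuer may intercept one evader, and an evader held off forever counts as stopped. Suppose that some point of the plane is at least as close to every pursuer as to any evader, which is the case when the evaders start high enough. We prove that all evaders are stopped if, seen from above, they start in the $m$-hull (Tukey depth region) of the pursuers. If they start above one cell cut out by the lines joining the projected pursuers, the number that can be stopped with point capture is exactly the smaller of $m$ and the depth of that cell. Consequently, $2m+1$ pursuers are necessary and sufficient to guard against $m$ evaders starting anywhere in some open region, whereas coalitions fixed at the outset need $3m$. The point-capture strategies are nonanticipative. With any positive capture radius, and a strict distance condition, sampled positions suffice. In each dimension $d\ge4$ the depth criterion fails, but the least team size is still $2m+o(m)$, against at least $dm$ for fixed coalitions.

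## I. Introduction

Reach-avoid games between teams have state spaces too large for a direct application of Isaacs' method [1]. The usual remedy is to solve subgames with one evader and then assign a disjoint coalition of pursuers to each evader [2]–[4]. The subgames are now well understood. For a convex target in $\mathbb R^d$, and pursuers no slower than the evader, coalitions of at most $d$ pursuers suffice, and the assignment is a set packing problem [5]. An assignment, however, gives only a lower bound on what the team can achieve.

The protection of a plane by equal-speed players is a demanding test of this approach. Yan, Shi and Zhong [6] constructed its Barrier surface for one evader. Garcia, Weintraub, Casbeer and Pachter [7] obtained the Value function for three pursuers and one evader. Outside a null set of initial states, three pursuers are needed, because the evader must lie in their projected convex hull. The authors of [7] argue that decomposition limits cooperation, and they raise the question of how many pursuers a protection task requires. They also identify the boundary of the projected hull as a singular surface, near which the pursuers may have to switch guidance frequently.

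Against $m$ evaders, decomposition requires $3m$ pursuers. This paper shows that full cooperation requires exactly $2m+1$, and that the saving comes from the singular surface. The pursuers initially make no assignment and contract their formation. This forces some evader onto a vertical wall spanned by two pursuers, where those two suffice to hold it. The main geometric fact is that withdrawing this pair lowers the depth guaranteed to the other evaders by only one.

The results are as follows. All of them assume equal speeds, and in the first two the evaders are assumed to start sufficiently high, in the sense of (3) below.

1. For any deployment, all $m$ evaders are stopped if their projections start in the $m$-hull of the projected pursuers. Each pursuer switches guidance at most once (Theorem 1).
2. For evaders starting above one cell of the deployment, the number that can be stopped is determined exactly, provided the capture radius is zero or small (Theorem 3).
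3. For point capture, pursuers on a circle, and evaders above its plane and over the $m$-hull, the Value is obtained in closed form (Theorem 2). It reduces to that of [7] for three pursuers and one evader.
4. With point capture, the least team that guards against $m$ evaders starting in some open region has size $2m+1$ in $\mathbb R^3$, and $2m+o(m)$ in each fixed higher dimension (Theorem 4). The depth criterion itself fails for $d\ge4$ (Theorem 5).

Depth conditions have appeared before in group pursuit. Pshenichnyi [8] proved the convex hull criterion for capturing one evader. Grigorenko [9] and Bopardikar and Suri [10] showed that the $k$-hull governs the capture of *one* evader by $k$ pursuers. Conditions for capturing several evaders, with one capture per pursuer, are given in [11] when the evaders use program (open-loop) strategies. Here the evaders may separate and react to the pursuers. Sufficient conditions for capturing all evaders in a planar positional game, with pursuers at the vertices of a convex polygon, are reported in [12], of which only the abstract was available to us. To our knowledge, the exact counts in Theorems 3 and 4 are new.

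Section II formulates the game. Section III derives the strategies and the Value. Section IV treats the Game of Kind, and Section V the number of pursuers. Examples and conclusions follow in Sections VI and VII.

## II. The Differential Game

The game is played in $\mathbb R^d$, with $d=3$ except in Section V. The last coordinate $z$ is the altitude, and the goal plane is $\Omega_G=\{z=0\}$. The positions of the pursuers and evaders are $P_1,\dots,P_N$ and $E_1,\dots,E_m$. Their horizontal projections are $p_i,e_j\in\mathbb R^{d-1}$. Trajectories are Lipschitz, with

$$\|\dot P_i\|\le1,\qquad \|\dot E_j\|\le1. \tag{1}$$

The evaders start in $\Omega=\{z>0\}$. Players may occupy the same point.

Let $r\ge0$ be the capture radius. A pursuer within distance $r$ of an evader may choose to intercept it, and both then leave the game. An evader *scores* if it reaches $\Omega_G$ without being intercepted at or before that instant. Otherwise it is *stopped*. Thus non-termination favors the pursuers, as in [7].

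Unless stated otherwise, the pursuers use nonanticipative strategies, as in [5], [6]. Their motions and interceptions on $[0,t]$ depend only on the evaders' paths on $[0,t]$. A guarantee must hold against all paths of the evaders. Corollary 1 treats the weaker information pattern in which only sampled positions are available.

**Definition 1.** The *depth* of $x\in\mathbb R^{d-1}$ is

$$\operatorname{dep}(x)=\min_{\|u\|=1}\#\{i:\langle p_i-x,u\rangle\ge0\}.$$

The *$k$-hull* $\mathcal H_k$ is the set of points of depth at least $k$ [13], [14]. We write $\mathcal H_k(S)$ when only the pursuers in the index set $S$ are counted.

The set $\mathcal H_1$ is the projected convex hull used in [7]. For $1\le k\le|S|$, let $\sigma_k(u;S)$ be the $k$-th largest of the numbers $\langle p_i,u\rangle$, $i\in S$. It is continuous in $u$ and in the positions, and

$$\mathcal H_k(S)=\{x:\langle x,u\rangle\le\sigma_k(u;S)\text{ for all unit }u\}. \tag{2}$$

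We also use the following condition on the initial state and a point $I$:

$$\max_i\|P_i-I\|\le\min_j\|E_j-I\|. \tag{3}$$

If the pursuers lie within distance $R$ of some $I\in\Omega_G$, then (3) holds whenever all evaders start at altitude $R$ or more.

## III. Optimal Strategies

Removing two pursuers can lower the depth of a point by two. The following planar lemma identifies pairs whose removal costs only one level of the hull.

**Lemma 1.** Let $d=3$ and $k\ge1$, and let $y$ be a boundary point of $\mathcal H_k(S)\subset\mathbb R^2$. There is a set $T\subset S$ with $|T|\le2$ such that

$$y\in\operatorname{conv}\{p_i:i\in T\},\qquad \mathcal H_k(S)\subset\mathcal H_{k-1}(S\setminus T).$$

*Proof.* If $y=p_i$ for some $i\in S$, take $T=\{i\}$. Assume from now on that this is not so.

By (2) and compactness of the unit circle, there is a unit vector $u$ with $\langle y,u\rangle=\sigma_k(u;S)$. Hence at most $k-1$ members of $S$ satisfy $\langle p_i-y,u\rangle>0$.

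Let $v$ be a unit vector orthogonal to $u$. At least $k$ members satisfy $\langle p_i-y,u+\varepsilon v\rangle\ge0$. For small $\varepsilon>0$, each of them either has $\langle p_i-y,u\rangle>0$ or lies on the open ray from $y$ in direction $v$. That ray therefore contains a member of $S$. The same holds for the opposite ray. Let $T$ consist of one member from each ray, so that $y$ lies strictly between them.

The inclusion is trivial for $k=1$, so let $k\ge2$. Take any unit vector $u'\ne\pm u$. At least $k$ members of $S$ satisfy

$$\langle p_i,u'\rangle\ge\sigma_k(u';S)\ge\langle y,u'\rangle .$$

One member of $T$ has $\langle p_i,u'\rangle<\langle y,u'\rangle$, so at most one of these members belongs to $T$. Thus $|S\setminus T|\ge k-1$ and

$$\sigma_{k-1}(u';S\setminus T)\ge\sigma_k(u';S).$$

By continuity this also holds for $u'=\pm u$. The inclusion follows from (2). $\square$

The next lemma is the classical reflection strategy. For two pursuers, the corresponding winning condition appears in [6, Theorem 1].

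**Lemma 2.** Let $d\ge3$, and let $I$ have altitude $h$. Suppose that at time $t_0$ an evader $E$ has altitude at least $h$, and that a set $T$ of pursuers satisfies

$$e\in\operatorname{conv}\{p_i:i\in T\},\qquad \|P_i-I\|\le\|E-I\|\quad(i\in T).$$

Then, even with $r=0$, these pursuers can ensure that $E$ does not reach altitude $h$ without being intercepted at or before that instant.

*Proof.* If some $P_i=E$, it intercepts at once. Otherwise let $\Pi_i$ be the perpendicular bisector of $P_i(t_0)$ and $E(t_0)$. For $t\ge t_0$, let $P_i(t)$ be the reflection of $E(t)$ in $\Pi_i$. This motion satisfies (1), and $P_i$ meets $E$ as soon as $E$ touches $\Pi_i$.

Write $e=\sum_{i\in T}\lambda_ip_i$ as a convex combination at time $t_0$. The function

$$X\mapsto\sum_{i\in T}\lambda_i\|X-P_i(t_0)\|^2-\|X-E(t_0)\|^2$$

is affine and has a vertical gradient. It is therefore constant on $\{z=h\}$, and its value at $I$ is nonpositive. Hence every point of $\{z=h\}$ lies on or beyond some $\Pi_i$. $\square$

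We now define the cooperative strategy. Fix a point $I$ and a number $R>0$ with $\|P_i(0)-I\|\le R$ for all $i$. Let $S$ denote the set of unassigned pursuers and $\ell$ the number of unassigned evaders. Initially nobody is assigned.

- **Contraction.** Each unassigned pursuer follows
$$P_i(t)=I+(1-t/R)\,(P_i(0)-I),\qquad 0\le t\le R. \tag{4}$$
- **Assignment.** Whenever the projection of an unassigned evader lies on the boundary of the current $\mathcal H_\ell(S)$, that evader receives the set $T$ of Lemma 1. The set $S$ and the number $\ell$ are then updated. Several assignments may occur, one after another, at the same instant.

**Lemma 3.** Let $d=3$ and $e_1(0),\dots,e_m(0)\in\mathcal H_m$. Whatever the evaders do, each $E_j$ is assigned at a time $t_j\le R$. It receives at most two pursuers, whose projected convex hull contains $e_j(t_j)$. For $t<t_j$, the point $e_j(t)$ is interior to the projected convex hull of the unassigned pursuers.

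*Proof.* We show that all unassigned evaders project into $\mathcal H_\ell(S)$ at all times. This holds initially. While $S$ and $\ell$ are fixed, the function

$$g_j(t)=\min_{\|u\|=1}\big[\sigma_\ell(u;S)-\langle e_j(t),u\rangle\big],$$

evaluated at the current positions, is continuous. It is positive when $e_j$ is interior to $\mathcal H_\ell(S)$, zero on the boundary, and negative outside.

Under (4), all of $S$ would be at $I$ at time $R$, which gives $g_j(R)\le0$. So there is a first time, at most $R$, at which some $g_j$ vanishes. All unassigned evaders are still in $\mathcal H_\ell(S)$ at that time. By Lemma 1, the remaining $\ell-1$ evaders lie in $\mathcal H_{\ell-1}(S\setminus T)$ after the assignment. Induction on $\ell$ shows that every evader is assigned by time $R$.

An evader that remains unassigned at time $t$ is interior to $\mathcal H_\ell(S)\subset\mathcal H_1(S)$. This gives the last assertion. $\square$

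**Theorem 1.** Let $d=3$ and $r\ge0$. Suppose that $e_1,\dots,e_m\in\mathcal H_m$ initially, that (3) holds for a point $I$ of altitude $h\ge0$, and that all evaders start above altitude $h$. Then the pursuers can ensure that no evader reaches altitude $h$ without being intercepted at or before that instant. In particular, all evaders are stopped. Each pursuer switches guidance at most once.

*Proof.* Use contraction and assignment with $R=\min_j\|E_j(0)-I\|>0$. For $t\le R$, every pursuer that has followed (4) up to time $t$ satisfies

$$\|P_i(t)-I\|\le R-t\le\|E_j(t)-I\|\quad\text{for all }j. \tag{5}$$

Let $w$ be the projection of $I$. By Lemma 3 and the left inequality in (5), we have $\|e_j(t)-w\|<R-t$ for $t<t_j$. The right inequality then shows that $E_j(t)$ does not have altitude $h$. So $E_j$ stays above altitude $h$ before time $t_j$.

At time $t_j$, Lemma 3 and (5) give the hypotheses of Lemma 2 for $E_j$ and its assigned pursuers. These pursuers switch to reflection. The assigned sets are disjoint, so all the reflection strategies can run together. Pursuers that are never assigned stop at $I$. $\square$

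*Remark.* Reflection requires an instantaneous response. It is argued in [7] that two pursuers with point capture cannot hold an evader on this surface by state feedback alone, and Theorem 1 makes no such claim. Any positive capture radius removes the difficulty, through the standard device of playing against a delayed copy of the opponent.

**Corollary 1.** Under the hypotheses of Theorem 1, let $0<\delta\le\min\{r,h\}$. Then all evaders can be stopped using only their positions at the times $0,\delta,2\delta,\dots$. In particular, if $e_1,\dots,e_m\in\mathcal H_m$ and (3) holds strictly for some $I\in\Omega_G$, then sampled positions suffice for every $r>0$.

*Proof.* Let $\tilde E_j$ equal $E_j(0)$ on $[0,\delta]$. Afterwards let it interpolate linearly the values $\tilde E_j((k+1)\delta)=E_j(k\delta)$. This path satisfies (1), and at time $k\delta$ it is known up to time $(k+1)\delta$. For $t=(k+\lambda)\delta$ with $k\ge1$ and $0\le\lambda\le1$,

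$$\|\tilde E_j(t)-E_j(t)\|\le(1-\lambda)(1+\lambda)\delta+\lambda^2\delta=\delta .$$

The same bound holds for $t\le\delta$.

Play the point-capture strategy of Theorem 1 against the paths $\tilde E_j$. A pursuer that captures $\tilde E_j$ is within distance $r$ of $E_j$ and intercepts it. If $E_j$ reaches $\Omega_G$, then $\tilde E_j$ has altitude at most $\delta\le h$, so this interception has occurred by then.

For the last assertion, raise $I$ slightly. $\square$

For the Game of Degree, let the payoff $J$ be the infimum of the altitudes attained by the evaders while they are in the game. The pursuers maximize $J$ and the evaders minimize it.

**Theorem 2.** Let $d=3$ and $r=0$. Suppose that the pursuers lie on a circle with center $O$ and radius $a$, contained in a non-vertical plane $\Pi$ with upward unit normal $\nu$. Suppose that the evaders lie strictly above $\Pi$ and that $e_1,\dots,e_m\in\mathcal H_m$. Define

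$$V=z_O+\nu_z\,s^*,\qquad s^*=\min_j\frac{\|E_j-O\|^2-a^2}{2\langle E_j-O,\nu\rangle}, \tag{6}$$

where $z_O$ and $\nu_z$ are the vertical coordinates of $O$ and $\nu$. If $V\ge0$, the Value of the game is $V$, and both teams have optimal strategies. If $V<0$, some evader can score.

*Proof.* For $I(s)=O+s\nu$ and all $i,j$,

$$\|E_j-I(s)\|^2-\|P_i-I(s)\|^2=\|E_j-O\|^2-a^2-2s\langle E_j-O,\nu\rangle .$$

Thus (3) holds with equality at $I=I(s^*)$, and this point has altitude $V$.

Let $Q_j$ be the point of $\Pi$ vertically below $E_j$. It lies in the convex hull of the pursuers, so $\|Q_j-I\|\le\|E_j-I\|$. This would be impossible if $E_j$ had altitude at most $V$. Hence all evaders start above altitude $V$. If $V\ge0$, Theorem 1 guarantees $J\ge V$.

Now let an evader $E_j$ attaining the minimum in (6) fly straight to $I$ at unit speed. For the initial positions, the affine function $X\mapsto\|X-P_i\|^2-\|X-E_j\|^2$ is positive at $E_j$ and zero at $I$. So the evader reaches every point of the segment, other than $I$, strictly before any pursuer can. It obtains $J\le V$ if $V\ge0$, and it scores if $V<0$. $\square$

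Three pursuers with non-collinear projections always lie on such a circle. For $N=3$ and $m=1$, the point $I$ is equidistant from the four players, and (6) is the Value function of [7].

The assignment rule also applies to planar pursuit without a target.

**Corollary 2.** Let all players move in $\mathbb R^2$, with the pursuers initially in a disk of radius $R$. If the $m$ evaders start in $\mathcal H_m$, then for every $r\in(0,R]$ they can all be intercepted by time $R+R^2/r$. If they start at a common point outside $\mathcal H_m$, then for all sufficiently small $r$ one of them can escape.

*Proof.* Apply Lemma 3 with $I$ the center of the disk. By time $R$, each evader either coincides with its assigned pursuer or lies on a segment of length at most $2R$ between its two pursuers.

In the second case put $\kappa=r/R$. The two pursuers approach each other at speed $\kappa$ each, and they copy $1-\kappa^2$ times the evader's velocity normal to the segment. This is admissible because $\kappa^2+(1-\kappa^2)^2\le1$. Within time $R/\kappa$, one of them has the same coordinate along the segment as the evader. The normal separation is then at most $\kappa^2R/\kappa=r$.

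Conversely, let all evaders run in a direction that attains the depth of their starting point. All but at most $m-1$ pursuers remain a fixed positive distance behind them. $\square$

## IV. The Barrier Surface

**Lemma 4.** Let $d\ge3$, and let $u$ be a horizontal unit vector. The evaders have straight paths to $\Omega_G$ on which $P_i$ cannot intercept $E_j$ whenever $\langle e_j-p_i,u\rangle>r$ initially.

*Proof.* Let all evaders fly with velocity $\omega=(u\cos\alpha,-\sin\alpha)$. For small $\alpha>0$, every pair in question satisfies $\langle E_j-P_i,\omega\rangle>r$ initially. By (1), this quantity never decreases. $\square$

Suppose that the initial projections $p_i$ are not all equal, and draw the lines through all pairs of distinct ones. A *cell* is a connected component of the complement of these lines.

**Theorem 3.** Let $d=3$, and let (3) hold for some $I\in\Omega_G$. Suppose that $e_1,\dots,e_m$ either coincide or lie in one cell. Then they have a common depth $k$. For $r=0$, and for all sufficiently small $r>0$, the largest number of evaders that the pursuers can guarantee to stop is

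$$\min\{m,k\}.$$

*Proof.* Fix $j$. We claim that some unit vector $u$ satisfies

$$\#\{i:\langle p_i,u\rangle\ge\min_l\langle e_l,u\rangle\}\le\operatorname{dep}(e_j). \tag{7}$$

If the projections of the evaders coincide, this is Definition 1. Otherwise, choose a collection $Q$ of $N-\operatorname{dep}(e_j)$ projected pursuers with $e_j\notin\operatorname{conv}Q$. If $Q$ is empty, (7) is trivial.

If $Q$ is nonempty, one of the drawn lines has $Q$ on one closed side and $e_j$ strictly on the other. Indeed, if $\operatorname{conv}Q$ has interior, one of its edges gives such a line. If it does not, any drawn line containing $Q$ will do. The whole cell lies strictly on the side of $e_j$, so the normal pointing to that side satisfies (7).

Inequality (7) gives $\operatorname{dep}(e_l)\le\operatorname{dep}(e_j)$ for all $l$ and $j$, so the depths have a common value $k$. By (7) and Lemma 4, for small $r$ the evaders have paths to $\Omega_G$ on which at most $k$ pursuers can intercept anyone. Hence at most $k$ evaders are stopped.

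For the reverse inequality, apply Theorem 1 with $h=0$ to any $\min\{m,k\}$ of the evaders. $\square$

The hypotheses of Theorem 3 hold on nonempty open subsets of the full state space $\mathbb R^{3(N+m)}$. For circular deployments we also obtain an explicit cross-section of the Barrier surface.

**Corollary 3.** Let $r=0$, and let the pursuers be as in Theorem 2. Let all $m$ evaders start at one point $E\in\Omega$ strictly above $\Pi$. Let $\Sigma$ be the sphere that contains the pursuers' circle and has its center on $\Omega_G$. Then all evaders can be stopped if and only if $e\in\mathcal H_m$ and $E$ lies on or outside $\Sigma$.

*Proof.* Lemma 4 shows that $e\in\mathcal H_m$ is necessary. Given this, Theorem 2 reduces the question to $V\ge0$. By the identity at the start of its proof, this is equivalent to $E$ lying on or outside $\Sigma$. $\square$

The spherical part of the Barrier found in [6], [7] is therefore the same for every $m$. Only its footprint changes, from $\mathcal H_1$ to $\mathcal H_m$.

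*Remark (reusable pursuers).* For a tight cluster of evaders, the depth bound persists in every dimension even if pursuers survive their interceptions. Let $C\in\Omega$ differ from all $P_i$. Let its projection have depth $k$, attained in direction $u$. Choose distinct descending unit vectors $\omega_1,\dots,\omega_m$ near $(u,0)$, so that $\langle P_i-C,\omega_j\rangle<0$ for the $N-k$ pursuers not counted in the depth.

Let $E_j$ start within distance $\rho$ of $C$ and fly with velocity $\omega_j$, and let $r\le\rho$. For small $\rho$, those $N-k$ pursuers intercept nobody, and no interception occurs before $\tau=\frac14\min_i\|P_i-C\|$. A pursuer intercepting $E_j$ at a time $t\ge\tau$ satisfies, for $l\ne j$ and small $\rho$,

$$\langle E_l-P_i,\omega_l\rangle\ge\tau(1-\langle\omega_j,\omega_l\rangle)-3\rho>r .$$

It can therefore intercept no other evader, and at most $k$ evaders are stopped.

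## V. The Number of Pursuers

**Definition 2.** Let $N_d(m)$ be the least $N$ for which there are initial positions of $N$ pursuers in $\mathbb R^d$, and a nonempty open set $\mathcal O\subset\Omega$, with the following property: with $r=0$, the pursuers can stop any $m$ evaders that start in $\mathcal O$.

A *fixed-coalition* strategy partitions the pursuers at time zero into $m$ teams, each of which may intercept only its own evader.

**Theorem 4.** For every $m\ge1$,

$$N_3(m)=2m+1.$$

For every $d\ge4$ there is a constant $C_d$ such that

$$2m+d-2\le N_d(m)\le2m+C_d\,m^{\theta},\qquad\theta=\frac{\log(d-2)}{\log d}<1 .$$

For all $d\ge3$, fixed-coalition strategies require at least $dm$ pursuers.

We use two standard facts, with proofs included for completeness. The first is the counting bound for multiple coverings by hemispheres [15]. The second is the parallel pursuit of [8].

**Lemma 5.** Let $a_1,\dots,a_M\in\mathbb R^n$, and suppose that the origin is not in the convex hull of any $n$ or fewer of them. If every closed half-space with the origin on its boundary contains at least $k\ge1$ of them, then $M\ge2k+n-1$.

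*Proof.* The origin is in the convex hull of all the vectors, so $M>n$. Choose a hyperplane $u^\perp$ containing at least $n-1$ of them. By Carathéodory's theorem, the origin is not in the convex hull of the vectors lying in $u^\perp$. So some $v$ has negative inner product with all of those vectors. For small $\varepsilon>0$, the two closed half-spaces with inner normals $\pm u+\varepsilon v$ contain none of those vectors and share none of the others. $\square$

**Lemma 6.** In a Euclidean space, let $M$ pursuers have initial positions $b_1,\dots,b_M$ relative to one evader, with all speeds at most one. Suppose that $\|b_i\|\le\beta$, and that $\max_i\langle b_i,v\rangle\ge\gamma\|v\|$ for all $v$, where $\gamma>0$. Then the pursuers can achieve point capture by time $M\beta^2/\gamma$.

*Proof.* We may assume that all $b_i\ne0$. Put $n_i=b_i/\|b_i\|$. When the evader has velocity $v$, pursuer $i$ uses the unit velocity $v-\lambda_in_i$, where

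$$\lambda_i=\langle v,n_i\rangle+\sqrt{\langle v,n_i\rangle^2+1-\|v\|^2}\ \ge0 .$$

Its line of sight is unchanged, and its distance to the evader decreases at rate $\lambda_i$. For some $i$,

$$\lambda_i\ge(\gamma/\beta)\|v\|+\sqrt{1-\|v\|^2}\ge\gamma/\beta .$$

The sum of the distances is initially at most $M\beta$, which gives the bound. $\square$

*Proof of Theorem 4.*

**Lower bounds.** Given a deployment and $\mathcal O$, choose a point of $\mathcal O$ whose projection $x$ is not in the convex hull of any $d-1$ or fewer of the $p_i$. This excludes only a null set. Start all evaders at that point. If they can all be stopped, Lemma 4 gives $\operatorname{dep}(x)\ge m$. Lemma 5, applied to the vectors $p_i-x$, then gives $N\ge2m+d-2$.

For fixed coalitions, the same argument applies to each team and its one evader. Each team therefore has at least $d$ members.

**Upper bound for $d=3$.** Place the pursuers in $\Omega_G$ at the vertices of a regular $(2m+1)$-gon of circumradius $a$, centered at the origin. Suppose that

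$$\|x\|\le a\cos\frac{\pi m}{2m+1}=a\sin\frac{\pi}{4m+2}. \tag{8}$$

Every closed half-plane containing $x$ contains a closed arc of the circumcircle of angle $2\pi m/(2m+1)$, and hence at least $m$ vertices. So the disk (8) lies in $\mathcal H_m$. Theorem 1, with $I=0$, applies to all evaders that start over this disk at altitude greater than $a$.

**Upper bound for $d\ge4$.** Put $q=d-2$. We first show that, for each $g\ge1$, a formation of $2d^g$ pursuers stops $d^g-q^g$ evaders.

Write the horizontal space as $\mathbb R\times\mathbb R^q$. The evaders start over its unit ball, at a high altitude to be specified. Let $v_0=0$, and let $v_1,\dots,v_{q+1}\in\mathbb R^q$ be the unit vectors pointing to the vertices of a regular simplex centered at the origin. Then

$$\max_{i\ge1}\langle v_i,y\rangle\ge\|y\|/q\quad\text{for all }y\in\mathbb R^q. \tag{9}$$

Set $\tau_0=0$ and, for $s=1,\dots,g$, define

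$$\rho_s=1+\tau_{s-1}+\sum_{l<s}\Delta_l,\qquad\Delta_s=16q\rho_s,\qquad\tau_s=\tau_{s-1}+8q(q+1)\Delta_s .$$

For each word $\alpha\in\{0,\dots,q+1\}^g$, put $c(\alpha)=\sum_s\Delta_sv_{\alpha_s}$. Place an *east* pursuer at $(L,c(\alpha))$ and a *west* pursuer at $(-L,-c(\alpha))$, both in $\Omega_G$. The number $L$ is chosen sufficiently large after all the other parameters. The pursuers move horizontally until time $\tau_g$.

An *$s$-block* consists of the pursuers whose words have prescribed letters in positions $s+1,\dots,g$. We maintain the following statement at time $\tau_s$:

> Each $s$-block has exactly $q^s$ free east pursuers and $q^s$ free west pursuers. All other pursuers form disjoint pairs. Each pair has its own evader, whose projection lies on the segment joining the pair.

This holds for $s=0$. Once formed, a pair preserves its relation to its evader by copying that evader's horizontal velocity.

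At time $\tau_{s-1}$, an $s$-block consists of $q+2$ sub-blocks, indexed by the letter in position $s$. Divide its free pursuers into $2q^{s-1}$ groups. Each group consists of one pursuer $A$ from sub-block $0$, together with one pursuer $B_i$ from each sub-block $i=1,\dots,q+1$, taken on the side opposite to $A$. Give each group a new evader, with projection $e$.

Identify these pursuers with their projections. In the sum $A+B_i$, the initial coordinates $\pm L$ cancel, and so do the contributions of the letters after position $s$. Each of $A$, $B_i$ has moved at most $\tau_{s-1}$, and $\|e\|\le1+\tau_{s-1}$. Therefore

$$\|A+B_i-2e\mp(0,\Delta_sv_i)\|\le4\rho_s=\frac{\Delta_s}{4q}, \tag{10}$$

where the sign is the same for all $i$ in the group.

Let $A$ copy the horizontal velocity of the evader, so that $e-A$ is constant. Let $\pi$ be the orthogonal projection onto $Y=(e-A)^\perp\subset\mathbb R^{d-1}$. At time $\tau_{s-1}$ put

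$$b_i=\pi(B_i-e)=\pi(A+B_i-2e).$$

By (10), $\|b_i\|\le2\Delta_s$. For large $L$, the vector $e-A$ is nearly parallel to the first axis, uniformly over all plays up to time $\tau_g$. Every unit vector $v\in Y$ then has an $\mathbb R^q$-component of norm at least $3/4$. From (9) and (10),

$$\max_i\langle b_i,v\rangle\ge\frac{3\Delta_s}{4q}-\frac{\Delta_s}{4q}=\frac{\Delta_s}{2q}.$$

The $B_i$ move parallel to $Y$ and use Lemma 6 against $\pi e$. Within time $8q(q+1)\Delta_s$, some $B_i$ satisfies $\pi(B_i-e)=0$, so it is collinear with $A$ and $e$. If $L>1+2\tau_g$, the first coordinates show that $e$ lies between $A$ and $B_i$.

These two pursuers form a pair, and the other $q$ members of the group become free. In each $s$-block, $q^{s-1}$ groups release east pursuers and $q^{s-1}$ groups release west pursuers. This proves the statement at time $\tau_s$.

At time $\tau_g$ there are $d^g-q^g$ pairs. All pursuers are then within a distance $R_g$ of the origin that does not depend on the play. If the evaders start above altitude $R_g+\tau_g$, they remain above altitude $R_g$ until that time. Lemma 2, with $I=0$, then lets each pair stop its evader.

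Finally, write an integer $M\ge1$ in base $d$ as $M=\sum_gc_gd^g$. Use $c_g$ independent copies of the formation of order $g$, where order $0$ consists of two idle pursuers. Together these $2M$ pursuers stop

$$M-\sum_gc_gq^g\ge M-2dM^\theta$$

evaders starting sufficiently high over the unit ball. Here we used $q\ge2$ and $q^g=(d^g)^\theta$. For large $m$, the choice $M=m+\lceil4dm^\theta\rceil\le2m$ suffices. The remaining values of $m$ are covered by increasing $C_d$. $\square$

By the remark in Section IV, the lower bound $2m+d-2$ also holds for reusable pursuers. By Corollary 1, the regular $(2m+1)$-gon works with sampled positions for every $r>0$.

A special deployment was used above for $d\ge4$. The next theorem shows that depth alone is no longer enough there.

**Theorem 5.** Let $d\ge4$ and $r=0$. There is a deployment of $d+4$ pursuers in $\Omega_G$ such that the origin is interior to $\mathcal H_3$, but three evaders starting vertically above the origin cannot all be stopped, whatever their altitudes.

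*Proof.* Put $q=d-2$, and write the horizontal coordinates as $(y,s)\in\mathbb R^q\times\mathbb R$. For $i=1,\dots,q+6$ and $\eta>0$, let

$$a_i=(-1)^i(1,i,\dots,i^{q-1}),\qquad p_i=\big(a_i,\ \eta(-1)^ii^q\big).$$

We use Gale's lemma in its moment-curve form [15], [16, Section 3.5]: every open half-space of $\mathbb R^{q+1}$ with the origin on its boundary contains at least $k$ of the vectors $(-1)^i(1,i,\dots,i^q)$, $1\le i\le q+2k$. This property is preserved by invertible linear maps. So the origin is interior to $\mathcal H_3$ for every $\eta>0$. Also, any $q$ of the vectors $a_i$ are linearly independent.

Suppose that, along a sequence $\eta\to0$, the pursuers have strategies that stop all three evaders from some initial altitudes. We derive a contradiction.

*A necessary condition.* Let the evaders fly horizontally along prescribed paths, continued fictitiously after any interception. Let $\hat p_i$ follow $p_i$ until pursuer $i$ intercepts, and afterwards follow the projection of the evader it intercepted. These paths are 1-Lipschitz and nonanticipative. For every time $t$, every horizontal unit vector $u$, and every nonempty set $K$ of evaders,

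$$\#\{i:\langle\hat p_i(t),u\rangle\ge\min_{j\in K}\langle e_j(t),u\rangle\}\ge|K|. \tag{11}$$

Indeed, the evaders in $K$ could switch at time $t$ to the paths of Lemma 4. Each of them must then be intercepted, by distinct pursuers. Each such pursuer is counted in (11), whether its interception occurs before or after $t$. Condition (11) is preserved under limits of the paths.

*The evaders' paths.* Let

$$e_1(t)=(0,t),\qquad e_3(t)=(0,-t)\qquad(t\ge0),$$

$$e_2(t)=(0,\min\{t,2-t\})\qquad(0\le t\le2).$$

Pass to a subsequence along which the $\hat p_i$ converge uniformly on $[0,2]$, and keep the same notation for the limits. These start at $(a_i,0)$. Define

$$S^\pm(t)=\{i:\hat p_i(t)=(a_i,\pm t)\}.$$

By the speed bound, these sets are nonincreasing in $t$. Moreover, the $s$-coordinate of $\hat p_i(t)$ lies in $[-t,t]$, and it equals $\pm t$ only if $i\in S^\pm(t)$.

Apply (11) with $K=\{1\}$ and with $u$ proportional to $(\varepsilon v,1)$, for small $\varepsilon>0$. For every $v\in\mathbb R^q$, it gives an index $i\in S^+(t)$ with $\langle a_i,v\rangle\ge0$. Lemma 5 yields $|S^+(t)|\ge q+1$. In the same way, $K=\{3\}$ gives $|S^-(t)|\ge q+1$, and $K=\{1,2\}$ gives $|S^+(1)|\ge q+3$.

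The sets $S^+(1)$ and $S^-(1)$ are disjoint, so $2q+4\le q+6$. This is a contradiction unless $q=2$.

*The case $q=2$.* The eight pursuers now split into five in $S^+(1)$ and three in $S^-(1)$. Let $G$ consist of the members of $S^+(1)$ whose $s$-coordinate at time 2 is nonpositive. The speed bound gives $\hat p_i(2)=(a_i,0)$ for $i\in G$. Since $G$ is disjoint from $S^+(2)\subset S^+(1)$, we have $|G|\le2$.

Choose $v\ne0$ with $\langle a_i,v\rangle<0$ for all $i\in G$. For small $\varepsilon>0$, the unit vector $u^*$ proportional to $(\varepsilon v,-1)$ satisfies

$$\langle\hat p_i(2),u^*\rangle<0\quad\text{for all }i\in S^+(1).$$

Continue the second evader by $e_2(t)=(t-2)u^*$ for $t\ge2$. By nonanticipativity, this does not change the pursuers' paths on $[0,2]$. Pass to a further subsequence that converges locally uniformly on $[0,\infty)$.

The five members of $S^+(1)$ satisfy $\langle\hat p_i(t),u^*\rangle<t-2$ for all $t\ge2$. Since $|S^-(t)|\ge3$ for all $t$, the other three satisfy $\hat p_i(t)=(a_i,-t)$ forever. As $u^*\ne(0,-1)$, they too have $\langle\hat p_i(t),u^*\rangle<t-2$ for large $t$. This contradicts (11) for $K=\{2\}$. $\square$

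### Future Work

Several cases remain open. Theorem 3 does not determine the outcome when the evaders start above different cells, or when (3) fails. The exact value of $N_d(m)$ is not determined here for $d\ge4$. We also have not shown that $2m+1$ pursuers suffice when point capture and sampled positions are imposed together.

## VI. Examples

*Example 1. Five pursuers and two evaders.* Place five pursuers in $\Omega_G$ at the vertices of a regular pentagon of circumradius 10, centered at the origin. The 2-hull is the small pentagon bounded by the diagonals, with inradius $10\sin18^\circ\approx3.09$. Let

$$E_1=(2,0,20),\qquad E_2=(0,-3,16).$$

Both projections are interior to this small pentagon. Each evader therefore needs a coalition of three, and a fixed-coalition strategy can guarantee to stop only one of them.

Theorem 2 stops both, with Value

$$V=\min\Big\{\frac{404-100}{40},\ \frac{265-100}{32}\Big\}=\frac{165}{32}\approx5.156 .$$

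All five pursuers fly toward $(0,0,V)$. The first evader whose projection touches a diagonal is taken by the two ends of that diagonal. The triangle formed by the other three pursuers contains the whole small pentagon, so it still surrounds the second evader.

*Example 2. A large team.* Place 101 pursuers on a regular polygon of circumradius $a$ in $\Omega_G$. They stop any 50 evaders that start above altitude $a$ and over the interior of the disk (8). No segment joining two pursuers meets that open disk, so fixed coalitions can guarantee to stop at most 33. By Theorem 4, no deployment of 100 pursuers with point capture stops 50 evaders from all starting points in an open region.

## VII. Conclusions

The equal-speed game of protecting a plane in 3-D was solved for any number of evaders that start sufficiently high above one cell of the deployment. The projected convex hull, which decides the game against one evader, is replaced by the $m$-hull. For circular deployments, with the evaders above the circle's plane and over the $m$-hull, the Value was obtained in closed form.

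The strategy postpones each assignment until two pursuers are enough. This reduces the team needed against an open region of starting points from $3m$ to exactly $2m+1$. In each higher dimension, a suitable deployment reduces it from at least $dm$ to $2m+o(m)$. The loss caused by fixing coalitions in advance therefore grows without bound with the dimension.
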